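# Product Formulas and Complexity of Outage Correlation in Random Media Access with Application to Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ half-duplex nodes at fixed positions which broadcast by framed slotted ALOHA with $m\ge2$ slots over independently fading channels. For SINR thresholds $\theta\ge1$, Schneider and Frey expressed the covariance of two links by sums of up to $3^{n-2}$ terms. We extend their theorem to every $\theta>0$ and every set of links. Under Nakagami fading with bounded integer shapes, our formula gives each covariance, and each mixed moment of fixed order, exactly in $O(n)$ operations. Real shapes are covered by an integral of the same formula.

For general finitely supported fading laws we show that exact covariances are #P-hard, while correlation coefficients have a deterministic additive approximation scheme. Unless P = NP, moments of a fixed order have a relative approximation scheme exactly when the order is smaller than $m$. We also prove covariance bounds for arbitrary fading. For $\theta\ge1$, positive noise and a strongly connected, reversible mean network, they imply that ignoring correlation changes the optimal mean square consensus gap by a factor of at most 18.

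## I. Introduction

Random media access couples the packet losses of a wireless network even if its channels fade independently. This matters for distributed control, since the mean square behavior of a linear protocol depends on all covariances between links.

Schneider and Frey [1, Theorem 1] determined these covariances for framed slotted ALOHA and a fixed deployment. Their theorem treats pairs of links and requires a threshold $\theta\ge1$ and positive noise. Its Nakagami version requires integer shapes. Above all, it enumerates the states of all interferers, so its cost is exponential in the number of nodes.

In this work we remove these restrictions and determine when the enumeration can be avoided.

- **Nakagami fading.** Theorem 1 gives one formula for all link sets and thresholds. If the links in question have bounded integer shapes, a covariance costs $O(n)$ operations. For fixed real shapes, additive error $\eta$ costs $O(n\log^4(1/\eta))$.
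- **Finitely supported fading.** Theorem 2 shows that exact evaluation is #P-hard. For a fixed number of links, relative approximation is possible in polynomial time if there are fewer transmitters than slots, and is NP-hard otherwise. Correlation coefficients can be approximated additively for all $m\ge2$, even for links with exponentially small success probability.
- **Arbitrary fading.** Theorem 3 proves that links with a common transmitter are never negatively correlated and that all other covariances are $O(1/m)$. This makes two observations of [1, Remark 1] rigorous. For positive noise, it also bounds the covariance matrix at a receiver independently of $n$ and $m$.

The conclusion of [1] asks how far the uncorrelated model can serve as a bound on consensus performance. We show by example that it can be too optimistic at every gain. For strongly connected reversible networks with $\theta\ge1$ and positive noise, it nevertheless predicts the optimal gap up to a universal factor.

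Section II discusses earlier work and Section III fixes the model. Section IV contains the results on outage correlation, Section V applies them to consensus, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related work

The closest work is [1], whose model we adopt. We are not aware of a later improvement of its covariance theorem. It builds on the single-link outage formula of Torrieri and Valenti [2] for fixed deployments.

Joint success probabilities have mostly been studied for point processes, under Rayleigh fading in [3], [4] and under Nakagami fading in [5], [6]. Talarico, Valenti and Di Renzo [7] treat the correlation caused by random positions in finite networks. From this literature we take the idea of writing success probabilities as derivatives of a Laplace transform which factors over the interferers.

Simultaneous reception at thresholds below one has been analyzed for a single receiver, for instance in [8], [9]. The feasibility condition $\Delta_g>0$ below is familiar from that setting. Our formula covers several receivers and slots at once, with every node transmitting exactly once and unable to listen while it does.

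Several of our tools are known. We discretize non-integer shapes by the trapezoidal rule of Beylkin and Monzón [10]. Lemma 2 adapts the knapsack counting method of Dyer [11] and of Gopalan, Klivans and Meka [12] to random vectors; see Li and Shi [13] for scalar sums. The covariance bounds use Harris' inequality [14] and the biased Fourier expansion [15].

Mean square consensus over random and correlated links is studied in [16], [17]. Frasca and Hendrickx [18] bound the error of the agreement value under losses and interference. The Lyapunov argument in Section V is standard, and its new input is Theorem 3.

## III. Definitions and model assumptions

### A. Notation

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge3$. A *link* is a pair $e=(i,j)$ with $i\ne j$. We write $\mathbf 1$ for the all-ones vector, $\Pi=I-\mathbf 1\mathbf 1^T/n$, and $\mathbb 1(\cdot)$ for an indicator. Vector inequalities hold componentwise. The operator $[t^k]$ extracts a Taylor coefficient at zero.

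In operation counts, arithmetic, exponentials and real powers have unit cost. "Polynomial time" refers to bit complexity.

### B. Physical layer model

The power received at node $u_j$ from node $u_i$ is a random variable $P_{ij}\in[0,\infty)$. These variables are mutually independent. Put $\mathcal L_{ij}(s)=\mathbb E e^{-sP_{ij}}$ for $s>0$.

In the path loss model, the mean power is $\mu_{ij}^{-1}=q_id_{ij}^{-\alpha}$, with transmit power $q_i$ and normalized distance $d_{ij}$. Our formulas, algorithms and bounds do not depend on this form.

Under *Nakagami fading*, $P_e$ is Gamma distributed with shape $\kappa_e>0$ and rate $\lambda_e=\kappa_e\mu_e$, so that $\mathcal L_e(s)=(1+s/\lambda_e)^{-\kappa_e}$. *Rayleigh fading* is the case $\kappa_e=1$.

The noise power is $N\ge0$ and the SINR threshold is $\theta>0$.

## IV. Outage correlation due to media access

The nodes choose slots $S_1,\dots,S_n$ uniformly from $\{1,\dots,m\}$, $m\ge2$, independently of each other and of the powers. We encode the half-duplex constraint as infinite self-interference:
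$$P_{jj}=\infty,\qquad \mathcal L_{jj}=0,\qquad \mu_{jj}=0 .$$
The success indicator of [1] then becomes
$$Y_{ij}=\mathbb 1\Big(P_{ij}\ge\theta\Big(N+\sum_{\nu\ne i:\,S_\nu=S_i}P_{\nu j}\Big)\Big).$$
Let $p_{ij}=\mathbb EY_{ij}$. For a nonempty set $F$ of links, let
$$M(F)=\mathbb E\prod_{e\in F}Y_e .$$
In particular, $\operatorname{cov}(Y_e,Y_{e'})=M(\{e,e'\})-p_ep_{e'}$.

The main result needs some preparation. Let $T$ be the set of transmitters of $F$, and let $r=|T|$. A *pattern* $\sigma$ is a partition of $T$ into at most $m$ blocks. It records which transmitters share a slot, and it occurs with probability
$$w(\sigma)=\frac{m(m-1)\cdots(m-|\sigma|+1)}{m^r}.$$

A *group* of $\sigma$ is a pair $g=(B,j)$ with $B\in\sigma$ for which $A_g=\{i\in B:(i,j)\in F\}$ is nonempty. We write $e\in g$ for the links $(i,j)$ with $i\in A_g$. Every link of $F$ belongs to exactly one group. Define
$$\Delta_g=1-(|A_g|-1)\theta,$$
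$$H_g(x)=\mathbb P\Big(P_{ij}\ge\theta\Big(x+\sum_{k\in A_g\setminus\{i\}}P_{kj}\Big)\text{ for all }i\in A_g\Big).$$

Assign distinct slots to the blocks of $\sigma$. For $\nu\notin T$ and $g=(B,j)$, let $V_{\nu,g}=P_{\nu j}$ if $u_\nu$ chooses the slot of $B$, and $V_{\nu,g}=0$ otherwise. The *residual interference* of $g$ is
$$I_g=N+\sum_{\nu\in B\setminus A_g}P_{\nu j}+\sum_{\nu\notin T}V_{\nu,g}.$$
Finally, for a positive vector $s=(s_g)$ put
$$\begin{aligned}\Lambda_\sigma(s)={}&\prod_{g=(B,j)}\Big(e^{-s_gN}\prod_{\nu\in B\setminus A_g}\mathcal L_{\nu j}(s_g)\Big)\\&\times\prod_{\nu\notin T}\Big(1-\frac{|\sigma|}m+\frac1m\sum_{B\in\sigma}\ \prod_{g=(B,j)}\mathcal L_{\nu j}(s_g)\Big).\end{aligned}\tag{1}$$
The innermost product in the second line runs over the groups of the block $B$.

**Theorem 1 (Half-duplex moments).** *Let $\theta>0$ and $N\ge0$.*

*(a) For arbitrary fading, $\Lambda_\sigma$ is the joint Laplace transform of $(I_g)$, and*
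$$M(F)=\sum_\sigma w(\sigma)\,\mathbb E\prod_gH_g(I_g).\tag{2}$$

*(b) Let the links of $F$ have Nakagami fading with integer shapes. The other links may have arbitrary fading. Put $z_e=\lambda_e(1-t_e)$ and $s_g=\theta\Delta_g^{-1}\sum_{e\in g}z_e$. Then*
$$M(F)=\Big[\prod_{e\in F}t_e^{\kappa_e-1}\Big]\sum_\sigma w(\sigma)\,\Lambda_\sigma(s)\prod_g\Big(\frac{1+\theta}{\Delta_g}\prod_{e\in g}\frac{\lambda_e}{z_e+s_g}\Big),\tag{3}$$
*where the sum runs over the patterns with $\Delta_g>0$ for all groups. If the other links have Nakagami fading with any real shapes, (3) can be evaluated in $O(r^r|F|D^2n)$ operations, where $D=\prod_{e\in F}\kappa_e$.*

*(c) Let all links have Nakagami fading with real shapes. For each $e\in F$ with non-integer shape, replace $(\kappa_e,\lambda_e)$ in (3) by $(\lceil\kappa_e\rceil,\lambda_e(1+\tau_e))$. Then $M(F)$ is the average of the result over independent $\tau_e>0$ with densities proportional to*
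$$\tau^{\lceil\kappa_e\rceil-\kappa_e-1}(1+\tau)^{-\lceil\kappa_e\rceil}.$$
*For fixed $|F|$ and fixed shapes on $F$, additive error $\eta\in(0,1/2)$ is achieved in $O(n\log^{2|F|}(1/\eta))$ operations, uniformly in all other parameters.*

*Proof.* See Appendix A. ∎

**Remark 1.**

(i) A covariance involves at most two patterns. For $|F|=2$, $\theta\ge1$ and $N>0$, expanding (2) over the slot choices gives the sums of [1, Theorem 1]. In comparing the two, the factor $m-1$ in front of $\Phi$ in [1, Eq. (9)] should be dropped, as Table II and Theorem 1(a) of that paper show.

(ii) Setting $P_{jj}=0$ and $\mathcal L_{jj}=1$ gives the full-duplex version, with the same proof.

(iii) For unbounded $r$, arbitrary mean powers and fixed $m\ge3$, computing $M(F)$ is #P-hard even under Rayleigh fading (Appendix D). A cost polynomial in $r$ therefore cannot be expected in (b).

For Rayleigh fading the result is fully explicit. Given distinct links $(i,j)$ and $(k,l)$, put
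$$a_\nu=\frac{\theta\mu_{ij}}{\theta\mu_{ij}+\mu_{\nu j}},\qquad b_\nu=\frac{\theta\mu_{kl}}{\theta\mu_{kl}+\mu_{\nu l}},\qquad E_0=e^{-\theta N(\mu_{ij}+\mu_{kl})},$$
$$\Phi=E_0\prod_{\nu\ne i,k}\Big(1-\frac{a_\nu+b_\nu-a_\nu b_\nu}m\Big),\qquad\Psi=E_0\prod_{\nu\ne i,k}\Big(1-\frac{a_\nu+b_\nu}m\Big).$$

**Corollary 1 (Rayleigh fading).** *Under Rayleigh fading, $p_{ij}=e^{-\theta N\mu_{ij}}\prod_{\nu\ne i}(1-a_\nu/m)$ and*
$$\mathbb E[Y_{ij}Y_{kl}]=\begin{cases}\Phi,&i=k,\\[2pt] \frac{m-1}m\Psi+\frac1m(1-a_k)(1-b_i)\Phi,&i\ne k,\ j\ne l,\\[2pt] \frac{m-1}m\Psi+\frac1m\Theta,&i\ne k,\ j=l.\end{cases}$$
*Here $\Theta=0$ if $\theta\ge1$. If $\theta<1$, then with $s=\theta(\mu_{ij}+\mu_{kj})/(1-\theta)$,*
$$\Theta=\frac{(1-\theta^2)\,\mu_{ij}\mu_{kj}\,e^{-sN}}{(\mu_{ij}+\theta\mu_{kj})(\mu_{kj}+\theta\mu_{ij})}\prod_{\nu\ne i,k}\Big(1-\frac{s}{m(s+\mu_{\nu j})}\Big).$$

*Proof.* Set all $t_e=0$ in (3). The pattern with two blocks gives the term with $\Psi$, and the pattern with one block gives the other term. ∎

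The theorem of [1] holds for general fading, and one may ask whether its exponential cost can be avoided in that generality. A *tabulated instance* consists of $m$ in unary, rational $\theta$ and $N$, and for each link a finite list of rational powers with rational probabilities. An *approximation scheme* is a deterministic algorithm which achieves error $\eta$ in time polynomial in the input length and $1/\eta$.

**Theorem 2 (Complexity for tabulated instances).**

*(a) For every fixed $m\ge2$, computing $\operatorname{cov}(Y_{ij},Y_{il})$ exactly is #P-hard.*

*(b) For every fixed $f$, there is an approximation scheme with relative error for $M(F)$ on the instances with $|F|\le f$ and $r<m$.*

*(c) For all fixed $r\ge m\ge2$, it is NP-hard to decide whether $M(F)>0$ for a set of $r$ links with distinct transmitters.*

*(d) For all $m\ge2$, there is an approximation scheme with additive error for the correlation coefficient of any two links with positive success probabilities.*

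*Parts (a) and (c) hold already for planar deployments without fading, with $\alpha=2$, $\theta=N=1$ and node-dependent transmit powers.*

*Proof.* See Appendices C and D. ∎

Any relative approximation decides whether $M(F)>0$. Hence, unless P = NP, moments of fixed order $f$ have a relative approximation scheme if and only if $f<m$.

Although the covariances are hard to compute in general, they obey simple bounds.

**Theorem 3 (Covariance bounds for arbitrary fading).**

*(a) For links with a common transmitter, $\operatorname{cov}(Y_{ij},Y_{il})\ge0$.*

*(b) For $i\ne k$,*
$$-\frac1{2m}\le\operatorname{cov}(Y_{ij},Y_{kl})\le\frac{m-1}{m^2}.$$
*The upper bound is attained for every $m$.*

*(c) If $N>0$, then for every receiver $u_j$ and all real $a_i$,*
$$\operatorname{Var}\sum_{i\ne j}a_iY_{ij}\le\Big(1+\frac{m-2}{(m-1)^2}\Big)\Big\lceil\frac1\theta\Big\rceil\sum_{i\ne j}a_i^2p_{ij}.\tag{4}$$

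*Proof.* See Appendix B. ∎

**Remark 2.** For $\theta\ge1$, the constant in (4) is at most $5/4$. It equals $1$ at $m=2$ and tends to $1$ as $m\to\infty$. No constant below $1$ is possible, since $\operatorname{Var}Y_{ij}/p_{ij}\to1$ as $p_{ij}\to0$. We do not claim that $5/4$ or the lower bound in (b) is optimal.

## V. Application to average consensus

### A. Discrete probabilistic average consensus

Following [1], let $Z_{ij}$ be uncorrelated Bernoulli variables with means $p_{ij}$. For $W\in\{Y,Z\}$, define the Laplacian by
$$(L^Wx)_j=\sum_{i\ne j}W_{ij}(x_j-x_i).$$
With gain $\varepsilon>0$, the protocol is $x^{(k+1)}=(I-\varepsilon L_k)x^{(k)}$, where the $L_k$ are independent copies of $L^W$.

### B. Performance measure

The convergence rate is the $L^2$-joint spectral radius
$$r_2(W,\varepsilon)=\lim_{k\to\infty}\ \max_{\|x^{(0)}\|\le1}\big(\mathbb E\|\Pi x^{(k)}\|^2\big)^{1/(2k)}.$$
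Its square is the spectral radius of $\mathbb E[(\Pi(I-\varepsilon L^W))^{\otimes2}]$ [1, Remark 3]. Under Nakagami fading with bounded integer shapes, Theorem 1 yields this matrix in $O(n^5)$ operations.

We compare the two models through the *optimal gap*
$$\operatorname{gap}(W)=\sup_{\varepsilon>0}\big(1-r_2(W,\varepsilon)^2\big).$$
Assume that the links with $p_{ij}>0$ form a strongly connected graph. Then $\bar L=\mathbb EL^W$ has a unique positive probability vector $\pi$ with $\pi^T\bar L=0$. Put
$$\operatorname{Var}_\pi x=\min_{c\in\mathbb R}\sum_j\pi_j(x_j-c)^2,\qquad\mathcal E(x)=\frac12\sum_{i\ne j}\pi_jp_{ij}(x_i-x_j)^2,$$
$$\gamma=\min_{\Pi x\ne0}\frac{\mathcal E(x)}{\operatorname{Var}_\pi x},\qquad d=\max_j\sum_{i\ne j}p_{ij}.$$
The mean network is *reversible* if $\pi_jp_{ij}=\pi_ip_{ji}$ for all links. This holds, for example, if $p_{ij}=p_{ji}$.

**Theorem 4.** *Let $N>0$, let the fading be arbitrary, and assume strong connectivity. Put $C_Y=\frac54\lceil1/\theta\rceil$ and $C_Z=1$.*

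*(a) For $W\in\{Y,Z\}$, the gain $\varepsilon=1/(2(d+C_W))$ gives*
$$1-r_2(W,\varepsilon)^2\ge\frac{\gamma}{2(d+C_W)}.$$

*(b) If the mean network is reversible, then $\operatorname{gap}(W)\le4\gamma/\max(1,d)$. If in addition $\theta\ge1$, then*
$$\frac1{18}\le\frac{\operatorname{gap}(Y)}{\operatorname{gap}(Z)}\le16 .$$

*Proof.* See Appendix E. ∎

Part (a) gives a stabilizing gain and a guaranteed rate from the success probabilities alone.

### C. A deployment in which correlation is harmful

Place three nodes on an equilateral triangle, with $m=4$, $\theta=1$ and no fading. Let all received powers equal $N>0$. A packet is then received exactly if its sender is alone in its slot. Appendix F shows that
$$r_2(Y,\varepsilon)^2-r_2(Z,\varepsilon)^2=\frac{27}{256}\,\varepsilon^2.\tag{5}$$
The correlated model is thus strictly worse at every gain. The uncorrelated model is not a conservative bound in general, even for symmetric networks.

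## VI. Conclusion

Under Nakagami fading with bounded integer shapes, link moments of fixed order can be computed exactly in time linear in the network size, at every threshold. For tabulated fading, exact evaluation is #P-hard, and efficient relative approximation depends on whether there are more slots than transmitters.

The schemes of Theorem 2 have large polynomial exponents, which we have not optimized. We also leave open whether the comparison in Theorem 4(b) holds without reversibility.

## References

[1] D. Schneider and H. Frey. Analytical derivation of outage correlation in random media access with application to average consensus in wireless networks. arXiv:2007.09120, 2020.

[2] D. Torrieri and M. C. Valenti. The outage probability of a finite ad hoc network in Nakagami fading. *IEEE Trans. Commun.* 60, 2012.

[3] R. K. Ganti and M. Haenggi. Spatial and temporal correlation of the interference in ALOHA ad hoc networks. *IEEE Commun. Lett.* 13, 2009.

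[4] M. Haenggi and R. Smarandache. Diversity polynomials for the analysis of temporal correlations in wireless networks. *IEEE Trans. Wireless Commun.* 12, 2013.

[5] U. Schilcher, S. Toumpis, M. Haenggi, A. Crismani, G. Brandner and C. Bettstetter. Interference functionals in Poisson networks. *IEEE Trans. Inf. Theory* 62, 2016.

[6] R. Tanbourgi, H. S. Dhillon, J. G. Andrews and F. K. Jondral. Dual-branch MRC receivers under spatial interference correlation and Nakagami fading. arXiv:1312.5938, 2013.

[7] S. Talarico, M. C. Valenti and M. Di Renzo. Outage correlation in finite and clustered wireless networks. arXiv:1807.03921, 2018.

[8] A. Zanella and M. Zorzi. Theoretical analysis of the capture probability in wireless systems with multiple packet reception capabilities. *IEEE Trans. Commun.* 60, 2012.

[9] B. Błaszczyszyn and H. P. Keeler. Studying the SINR process of the typical user in Poisson networks using its factorial moment measures. *IEEE Trans. Inf. Theory* 61, 2015.

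[10] G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28, 2010.

[11] M. Dyer. Approximate counting by dynamic programming. *Proc. STOC*, 2003.

[12] P. Gopalan, A. Klivans and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

[13] J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071, 2013.

[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[15] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[16] F. Fagnani and S. Zampieri. Randomized consensus algorithms over large scale networks. *IEEE J. Sel. Areas Commun.* 26, 2008.

[17] D. Jakovetić, J. Xavier and J. M. F. Moura. Weight optimization for consensus algorithms with correlated switching topology. arXiv:0906.3736, 2009.

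[18] P. Frasca and J. M. Hendrickx. Large network consensus is robust to packet losses and interferences. *Proc. ECC*, 2013.

[19] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[20] F. Jaeger, D. L. Vertigan and D. J. A. Welsh. On the computational complexity of the Jones and Tutte polynomials. *Math. Proc. Cambridge Philos. Soc.* 108, 1990.

## Appendix

We begin with the moment formula. The covariance bounds come next, since one of their ingredients is needed for Theorem 2. The last two parts concern consensus.

### A. Proof of Theorem 1

(a) Condition on the slots of $T$. By symmetry, only their pattern matters. The links of a group $g$ all succeed exactly if the inequalities defining $H_g$ hold with $x=I_g$.

No power $P_e$ with $e\in F$ occurs in any $I_g$, and different groups contain different links. Given $(I_g)$, the groups therefore succeed independently, with probabilities $H_g(I_g)$. This proves (2).

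Different nodes contribute independently to the vector $(I_g)$. A node of a block $B$ contributes only to the groups of $B$. These have distinct receivers and hence involve independent powers. A node outside $T$ joins each block with probability $1/m$, and joins none with probability $1-|\sigma|/m$. Multiplying the Laplace transforms of the contributions gives (1).

(b) Let $h(y)\in[0,1]$ be the probability that all links of $F$ succeed when $P_e=y_e$ for $e\in F$. For $|t_e|<1$, put
$$G(t)=\int_{[0,\infty)^F}h(y)\prod_{e\in F}\lambda_ee^{-\lambda_e(1-t_e)y_e}\,dy.$$
Dominated convergence allows termwise expansion in $t$. Since
$$[t^{\kappa-1}]\,\lambda e^{-\lambda(1-t)y}=\frac{\lambda^\kappa y^{\kappa-1}e^{-\lambda y}}{(\kappa-1)!}$$
is the Gamma density, we have $M(F)=[\prod_et_e^{\kappa_e-1}]\,G(t)$.

To compute $G$, condition as in (a) and apply Tonelli's theorem. The integral factors over the groups. Consider a group of $a$ links with residual interference $x<\infty$, and write $\Delta=1-(a-1)\theta$. Its success region is $\{y\ge0:v\ge0\}$, where
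$$v_e=(1+\theta)y_e-\theta\sum_{e'}y_{e'}-\theta x,\qquad\sum_ev_e=\Delta\sum_ey_e-a\theta x.\tag{6}$$
If $\Delta\le0$, success forces $v=0$, which is a Lebesgue null set.

If $\Delta>0$, the map $y\mapsto v$ has determinant $(1+\theta)^{a-1}\Delta$ and inverse
$$y_e=\frac{\theta x}\Delta+\frac1{1+\theta}\Big(v_e+\frac\theta\Delta\sum_{e'}v_{e'}\Big).$$
In particular, $v\ge0$ implies $y\ge0$. With $s=\theta\Delta^{-1}\sum_ez_e$, we have
$$\sum_ez_ey_e=sx+\frac1{1+\theta}\sum_e(z_e+s)v_e.$$
Consequently,
$$\int_{v\ge0}\prod_e\lambda_ee^{-z_ey_e}\,dy=e^{-sx}\,\frac{1+\theta}\Delta\prod_e\frac{\lambda_e}{z_e+s}.$$
For $x=\infty$ both sides vanish. Multiplying over the groups and using $\mathbb E\exp(-\sum_gs_gI_g)=\Lambda_\sigma(s)$ gives (3).

For the operation count, compute with power series modulo the monomials $t_e^{\kappa_e}$. Such a series has $D$ coefficients, and a product costs $O(D^2)$. Each nonconstant elementary factor in (1) and (3) is, up to a constant, an exponential or a real power of an affine function of $t$. By the multinomial theorem, each of its coefficients follows from a preceding one in $O(1)$ operations. Each of the at most $r^r$ patterns needs $O(|F|n)$ such factors, sums and products.

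(c) By scaling, it suffices to consider rate one. Let $\bar\kappa=\lceil\kappa\rceil$ and $\delta=\bar\kappa-\kappa\in(0,1)$. Then
$$\frac{x^{\kappa-1}e^{-x}}{\Gamma(\kappa)}=\int_0^\infty\frac{\Gamma(\bar\kappa)\,\tau^{\delta-1}}{\Gamma(\kappa)\Gamma(\delta)(1+\tau)^{\bar\kappa}}\cdot\frac{(1+\tau)^{\bar\kappa}x^{\bar\kappa-1}e^{-(1+\tau)x}}{\Gamma(\bar\kappa)}\,d\tau.\tag{7}$$
This is the stated mixture. Since $M(F)$ is linear in each density, the exact formula follows.

Substitute $\tau=e^y$ in (7) and apply the trapezoidal rule with step $h\le1$, as in [10]. Poisson summation gives
$$h\sum_{k\in\mathbb Z}\exp(\delta kh-xe^{kh})=x^{-\delta}\sum_{l\in\mathbb Z}\Gamma(\delta-2\pi\mathrm il/h)\,x^{2\pi\mathrm il/h}.$$
Rotating the contour of the Gamma integral by one radian shows that $|\Gamma(\delta+\mathrm i\omega)|\le2\Gamma(\delta)e^{-|\omega|}$. The rule therefore has relative error at most $4/(e^{2\pi/h}-1)$, uniformly in $x>0$.

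The $k$-th term of the rule is a Gamma density of shape $\bar\kappa$ with weight $O(he^{-\min(\delta,\kappa)|k|h})$. Take $1/h$ of order $\log(1/\eta)$ and truncate at $|k|h$ of order $\log(1/\eta)$. This gives $L^1$ error $O(\eta)$ with $O(\log^2(1/\eta))$ terms. Doing so for each link of $F$ changes $M(F)$ by $O(\eta)$ and leaves $O(\log^{2|F|}(1/\eta))$ evaluations of (3). ∎

### B. Proof of Theorem 3

For a set $J$ of nodes and a slot $b$, let $\xi^b=(\mathbb 1(S_\nu=b))_{\nu\in J}$. The functions
$$\chi_U(\xi)=\prod_{\nu\in U}\frac{m\xi_\nu-1}{\sqrt{m-1}},\qquad U\subseteq J,$$
form an orthonormal basis for the law of $\xi^b$. Denote the coefficients of a function $f$ in this basis by $\hat f(U)$.

**Lemma 1.** *For $b\ne b'$,*
$$\operatorname{cov}\big(f(\xi^b),g(\xi^{b'})\big)=\sum_{U\ne\emptyset}\Big(\frac{-1}{m-1}\Big)^{|U|}\hat f(U)\hat g(U).\tag{8}$$
*If $f$ and $g$ are nonincreasing, this covariance is nonpositive, whereas $\operatorname{cov}(f(\xi^b),g(\xi^b))\ge0$.*

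*Proof.* We have $\mathbb E[(m\xi^b_\nu-1)(m\xi^{b'}_\nu-1)]=-1$. Independence of the nodes now gives (8).

Harris' inequality [14] states that nonincreasing functions of independent Bernoulli variables have nonnegative covariance. This is the last claim.

Given $\xi^b$, the vector $\xi^{b'}$ has the law of $((1-\xi^b_\nu)\zeta_\nu)_\nu$, where the $\zeta_\nu$ are independent Bernoulli variables of mean $1/(m-1)$. Thus $\mathbb E[g(\xi^{b'})\mid\xi^b]$ is nondecreasing. Harris' inequality, applied to its negative, gives the remaining claim. ∎

By symmetry, conditioning on the slot of one node does not change the law of $Y$. We use this in (a) and (c).

(a) The case $j=l$ is trivial, so let $j\ne l$. Fix $S_i=1$ and $J=\mathcal N\setminus\{i\}$. Given all slots, $Y_{ij}$ and $Y_{il}$ depend on disjoint sets of powers. Their conditional means are nonincreasing functions of $\xi^1$, so Lemma 1 applies.

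(b) Let $x,y,c$ be the two means and the covariance of $Y_{ij},Y_{kl}$ given $S_i=S_k$. Let $x_0,y_0,c_0$ be the same quantities given $S_i\ne S_k$. The law of total covariance gives
$$m\operatorname{cov}(Y_{ij},Y_{kl})=\frac{m-1}m(x_0-x)(y_0-y)+c+(m-1)c_0.\tag{9}$$
An additional node in the slot cannot help, so $x\le x_0\le1$ and $y\le y_0\le1$.

Given all slots with $S_i\ne S_k$, the two links depend on disjoint sets of powers. Their conditional means are nonincreasing $[0,1]$-valued functions of $\xi^{S_i}$ and $\xi^{S_k}$, with $J=\mathcal N\setminus\{i,k\}$. Lemma 1 and the Cauchy–Schwarz inequality give $-\frac14\le(m-1)c_0\le0$. Since also $c\ge-\frac14$, the lower bound follows from (9).

For the upper bound, assume by symmetry that $x\le y$. Then $c\le x(1-y)$, and (9) is at most
$$(1-y)\Big(\frac{m-1}m(1-x)+x\Big)\le(1-x)\Big(1-\frac{1-x}m\Big)\le1-\frac1m.$$
The last step uses $m\ge2$. Equality holds for the links $(i,j)$ and $(j,i)$ without fading, if their powers are so large that $Y_{ij}=Y_{ji}=\mathbb 1(S_i\ne S_j)$.

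(c) Fix $S_j=m$ and $J=\mathcal N\setminus\{j\}$. Write
$$\sum_ia_iY_{ij}=\sum_{b=1}^{m-1}G_b,\qquad G_b=\sum_ia_i\mathbb 1(S_i=b)Y_{ij}.$$
Given all slots, the $G_b$ are independent. Their conditional means are $f(\xi^b)$ for one common function $f$. Every multiplier in (8) is at most $(m-1)^{-2}$. Hence, for $b\ne b'$,
$$\operatorname{cov}(G_b,G_{b'})\le\frac{\operatorname{Var}f(\xi^1)}{(m-1)^2}\le\frac{\mathbb EG_1^2}{(m-1)^2}.$$
It follows that
$$\operatorname{Var}\sum_bG_b\le(m-1)\Big(1+\frac{m-2}{(m-1)^2}\Big)\mathbb EG_1^2.$$

Suppose that $u_j$ receives $a\ge1$ packets in one slot. Then (6) with $x\ge N>0$ forces $(a-1)\theta<1$, so $a\le\lceil1/\theta\rceil$. The Cauchy–Schwarz inequality and symmetry between the slots give
$$\mathbb EG_1^2\le\Big\lceil\frac1\theta\Big\rceil\sum_ia_i^2\,\frac{p_{ij}}{m-1}.$$
This proves (4). ∎

### C. Proof of Theorem 2(b) and (d)

The following lemma uses the rounding of [11] and the branching programs of [12]. We include a proof because we need vector-valued summands with general laws.

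**Lemma 2.** *Fix $\ell\in\mathbb N$ and $\beta>0$. Let $V_1,\dots,V_n$ be independent random vectors in $(\mathbb Q_{\ge0}\cup\{\infty\})^\ell$, given by finite tables with rational probabilities. Let $c\in\mathbb Q^\ell$ and $A=\{\sum_\nu V_\nu\le c\}$. Then $\mathbb P(A)$ has an approximation scheme with additive error. If $\mathbb P(V_\nu=0)\ge\beta$ for all $\nu$, it has one with relative error.*

*Proof.* We may assume $c\ge0$. Clear denominators, replace $(V_\nu,c)$ by $(2V_\nu,2c+\mathbf 1)$, and then cap each $V_{\nu,a}$ at $c_a+1$. The event is unchanged, all values are integers, and $c_a\ge1$.

*Step 1: a coarse event.* Let
$$\tilde V_{\nu,a}=\lfloor n^2V_{\nu,a}/c_a\rfloor,\qquad\tilde A=\Big\{\sum_\nu\tilde V_\nu\le n^2\mathbf 1\Big\}\supseteq A.$$
On $\tilde A$ we have $\sum_\nu V_{\nu,a}<c_a(1+1/n)$. If this sum exceeds $c_a$, its largest term exceeds $c_a/n$, and deleting that term restores the constraint. Thus $\tilde A$ is covered by the events $\{\sum_{\nu\notin U}V_\nu\le c\}$ with $|U|\le\ell$.

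Under the hypothesis on the atoms at zero, each of these events has probability at most $\beta^{-\ell}\mathbb P(A)$. In that case,
$$\mathbb P(\tilde A)\le\big((n+1)/\beta\big)^\ell\,\mathbb P(A).\tag{10}$$
For both claims it therefore suffices to approximate $\mathbb P(A)$ within $\ell n\delta\,\mathbb P(\tilde A)$, in time polynomial in the input length and $1/\delta$.

*Step 2: one constraint.* The partial sums $\Sigma_t=\sum_{\nu\le t}\tilde V_\nu$ lie in $\{0,\dots,2n^3\}^\ell$. Hence dynamic programming yields
$$\varphi_t(z)=\mathbb P\Big(z+\sum_{\nu>t}\tilde V_\nu\le n^2\mathbf 1\Big)$$
for all possible values $z$ of $\Sigma_t$.

Fix a coordinate $a$ and write $x\oplus v=\min(x+v,c_a+1)$. For integers $0\le x\le c_a+1$, put $h_n(z,x)=\varphi_n(z)\mathbb 1(x\le c_a)$. For $t=n,\dots,1$, let $R_t(z,x)$ be the largest integer $x'\le c_a+1$ with
$$\Big\lfloor\frac{h_t(z,x')}{\delta\varphi_t(z)}\Big\rfloor=\Big\lfloor\frac{h_t(z,x)}{\delta\varphi_t(z)}\Big\rfloor,$$
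or $c_a+1$ if $\varphi_t(z)=0$. Then define
$$h_{t-1}(z,x)=\mathbb E\,h_t\big(z+\tilde V_t,\ R_t(z+\tilde V_t,\,x\oplus V_{t,a})\big).$$

By backward induction, $0\le h_t\le\varphi_t$, the function $h_t$ is nonincreasing in $x$, and $R_t$ is nondecreasing in $x$. Moreover, $R_t(z,x)\ge x$, and $R_t(z,\cdot)$ takes at most $1+1/\delta$ values.

These values can be found by binary search. Once they are stored together with the corresponding values of $h_t$, we can evaluate $h_{t-1}$ at any point in polynomial time. Every value of $h_t$ is the probability of an event in the given product space, so it has polynomial bit length.

Replacing $x$ by $R_t(z,x)$ lowers $h_t(z,x)$ by at most $\delta\varphi_t(z)$. Since $\mathbb E\varphi_t(z+\tilde V_t)=\varphi_{t-1}(z)$, backward induction gives
$$h_t(z,x)\ge\mathbb P\Big(z+\sum_{\nu>t}\tilde V_\nu\le n^2\mathbf 1,\ \ x+\sum_{\nu>t}V_{\nu,a}\le c_a\Big)-(n-t)\delta\varphi_t(z).\tag{11}$$

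*Step 3: all constraints.* For each coordinate $a$, use its maps $R_t$ to define $X^a_0=0$ and $X^a_t=R_t(\Sigma_t,X^a_{t-1}\oplus V_{t,a})$. The event $E_a=\tilde A\cap\{X^a_n\le c_a\}$ has probability $h_0(0,0)$.

Since we round upward, $E_a\subseteq\tilde A\cap\{\sum_\nu V_{\nu,a}\le c_a\}$. By (11), the difference of these two events has probability at most $n\delta\,\mathbb P(\tilde A)$. Hence $\bigcap_aE_a\subseteq A$, and the difference has probability at most $\ell n\delta\,\mathbb P(\tilde A)$.

Finally, $(\Sigma_t,X^1_t,\dots,X^\ell_t)$ is a Markov chain with at most $(2n^3+1)^\ell(1+1/\delta)^\ell$ states at each time. So $\mathbb P(\bigcap_aE_a)$ can be computed exactly in polynomial time. ∎

*Proof of (b).* Fix a pattern $\sigma$ with $|\sigma|<m$. Condition on the at most $f^2$ powers from $T$ to the receivers of $F$. There are polynomially many cases. In each case, success is the event $\sum_{\nu\notin T}V_\nu\le c$, where
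$$c_g=\min_{i\in A_g}\Big(\frac{P_{ij}}\theta-N-\sum_{k\in B\setminus\{i\}}P_{kj}\Big),\qquad g=(B,j).$$
Cases with some $c_g<0$ contribute zero. The dimension is at most $f$, and
$$\mathbb P(V_\nu=0)\ge1-\frac{|\sigma|}m\ge\frac1{f+1}.$$
By Lemma 2, we can approximate the contribution of $\sigma$ with relative error $\eta$. If $r<m$, this covers all patterns. Adding the nonnegative contributions proves (b). ∎

*Proof of (d).* Let $p,p'>0$ be the success probabilities of $(i,j)$ and $(k,l)$, and let $M\le\sqrt{pp'}$ be their mixed moment. Part (b) gives $p$ and $p'$ with relative error $\eta$. We claim that $M$ can be computed within $O(\eta)\sqrt{pp'}$.

The proof of (b) handles every pattern except the one with two blocks when $m=2$. Let $M_{\ne}$ be the contribution of that pattern. In the notation of (9), $c_0\le0$, $x_0\le2p$ and $y_0\le2p'$. Therefore
$$M_{\ne}\le\tfrac12x_0y_0\le2pp'.$$
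If the estimate of $pp'$ is at most $\eta^2$, replace $M_{\ne}$ by zero. Otherwise, compute it with additive error $\eta^2$, using the conditioning of (b) and Lemma 2. In both cases the error is $O(\eta)\sqrt{pp'}$, which proves the claim.

The covariance is thus known within $O(\eta)\sqrt{pp'}$. The half-duplex constraint gives $1-p\ge1/m$ and $1-p'\ge1/m$. So the product of the standard deviations is at least $\sqrt{pp'}/m$, and it is known with relative error $O(m\eta)$. The correlation coefficient is then known within $O(m\eta)$. Replacing $\eta$ by a small constant multiple of $\eta/m$ finishes the proof. ∎

### D. Proof of Theorem 2(a), (c) and Remark 1(iii)

For (a) and (c), take $\theta=N=1$, $\alpha=2$ and no fading. Place $u_1$ and $u_2$ at $(\pm1,0)$. Unless stated otherwise, the other nodes occupy the points $(0,1),(0,2),\dots$

A node at $(0,y)$ with transmit power $w(1+y^2)$ is received with power $w$ at both $u_1$ and $u_2$. We call $w$ its *weight*. Likewise, $u_1$ and $u_2$ have weight $w$ if they transmit with power $4w$, so that they receive each other with power $w$.

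(a) Take $k$ item nodes with positive integer weights $w_1,\dots,w_k$, and an integer $C\ge0$. Give weight $C+1$ to $u_1$, $u_2$, a sender $u_3$, and $m$ further nodes. Then $Y_{31}=Y_{32}$, with mean
$$p=\Big(1-\frac1m\Big)^{m+2}G(C),\qquad G(C)=\mathbb P\Big(\sum_\nu\xi_\nu w_\nu\le C\Big),$$
where the $\xi_\nu$ are independent Bernoulli variables of mean $1/m$. The number $p$ is rational and smaller than $1/2$. So $p$, and hence $G(C)$, can be recovered in polynomial time from the covariance $p(1-p)$.

Counting the subsets of positive integers $v_1,\dots,v_k$ with sum at most $t$ is #P-hard (see [11], [12]). We may assume $0\le t<Q:=1+\sum_\nu v_\nu$. Set $w_\nu=v_\nu+Q$. For $1\le h\le k$, the number of feasible subsets of size $h$ is
$$\frac{G(hQ+t)-G(hQ-1)}{m^{-h}(1-1/m)^{k-h}}.$$
Hence $2k$ covariances determine the count. ∎

(c) We reduce from the NP-complete problem PARTITION [19]: given positive integers with sum $2C$, can they be split into two sets of sum $C$? The deployment consists of:

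- one item node for each integer, with that integer as its weight;
- $u_1$ and $u_2$ with weight $C+\frac32$, and the links $(1,2),(2,1)\in F$;
- $m-2$ blockers of weight $1$, each with its link to $u_1$ in $F$;
- $r-m$ pairs of a sender and a receiver, both of weight $1/(4r)$, with the link between them in $F$.

Thus $F$ has $r$ links with distinct transmitters.

The receiver of a pair lies on the axis at distance $\delta\le1/2$ above its sender. All other nodes are at distance at least $1/2$ from it. Let $Q$ bound the total transmit power for all such $\delta$. Choose a rational $\delta$ of polynomial bit length with $1/(4r\delta^2)\ge1+4Q$. The link of a pair then succeeds whenever its two nodes use different slots.

A blocker succeeds exactly if it is alone in its slot. If all links of $F$ succeed, two slots remain for the other nodes, one containing $u_1$ and one containing $u_2$. Each carries item weight at most $C+\frac12$, and hence exactly $C$.

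Conversely, given a partition, assign its two parts to the slots of $u_1$ and $u_2$. Split each pair between these two slots, and give each blocker a slot of its own. The pairs have total weight at most $\frac12$, so all links succeed. Every slot assignment has positive probability, so $M(F)>0$ exactly if a partition exists. ∎

*Proof of Remark 1(iii).* Given a graph on $r$ vertices, take a sender $i$ and a receiver $i'$ for each vertex, and let $F$ consist of the links $(i,i')$. Use Rayleigh fading with $\theta=1$ and $N=0$. The mean power is $1$ on $(i,i')$, it is $1/\delta$ on $(k,i')$ if $k$ is adjacent to $i$, and it is $\delta$ on all other links.

Given slots with $S_i\ne S_{i'}$, the link $(i,i')$ succeeds with probability at most $\delta$ if a neighbor of $i$ shares its slot. Otherwise it succeeds with probability at least $1-n\delta$. If $\chi$ is the number of proper $m$-colorings, then
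$$\big|M(F)-\chi\,(m-1)^rm^{-2r}\big|\le rn\delta .$$
For $\delta=m^{-2r}/(3rn)$, rounding recovers $\chi$. Computing $\chi$ is #P-hard for every fixed $m\ge3$ [20]. ∎

### E. Proof of Theorem 4

Write $L=L^W$.

(a) Applying $\pi^T\bar L=0$ to the vector $(x_j^2)_j$ gives $\sum_j\pi_jx_j(\bar Lx)_j=\mathcal E(x)$. Next,
$$\mathbb E(Lx)_j^2\le(d+C_W)\sum_{i\ne j}p_{ij}(x_i-x_j)^2 .$$
Here the squared mean is bounded by the Cauchy–Schwarz inequality. The variance is bounded by (4) for $W=Y$, and by uncorrelatedness for $W=Z$.

Adding a constant to $x$ changes none of the terms below, so assume $\pi^Tx=0$. Choosing $c=0$ in the definition of $\operatorname{Var}_\pi$ gives
$$\mathbb E\operatorname{Var}_\pi(x-\varepsilon Lx)\le\operatorname{Var}_\pi x-2\varepsilon\mathcal E(x)+2\varepsilon^2(d+C_W)\mathcal E(x).$$
At the stated gain, this is at most $(1-\varepsilon\gamma)\operatorname{Var}_\pi x$. The quadratic forms $\operatorname{Var}_\pi x$ and $\|\Pi x\|^2$ are equivalent, so $r_2^2\le1-\varepsilon\gamma$.

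(b) Under reversibility, a diagonal similarity makes $\bar L$ symmetric and positive semidefinite. Its smallest nonzero eigenvalue is $\gamma$. Its largest eigenvalue is at least its largest diagonal entry $d$.

Starting the protocol at an eigenvector with eigenvalue $\lambda\ne0$, Jensen's inequality gives $r_2\ge|1-\varepsilon\lambda|$. Hence $1-r_2^2\le2\varepsilon\gamma$, and $r_2<1$ requires $\varepsilon<2/d$.

We show that $r_2<1$ also requires $\varepsilon<2$. Let $A$ be the restriction of $\Pi(I-\varepsilon L)$ to $\mathbf 1^\perp$, and let $A_1,A_2,\dots$ be independent copies. If $r_2<1$, the series
$$Q=\sum_{k\ge0}\mathbb E\big[(A_k\cdots A_1)^T(A_k\cdots A_1)\big]$$
converges to a positive definite operator with $\mathbb E[A^TQA]=Q-I$. Every real square matrix $B$ satisfies $\operatorname{tr}B^2\le\operatorname{tr}B^TB$. Taking $B=Q^{1/2}AQ^{-1/2}$ gives
$$\mathbb E\operatorname{tr}A^2\le\operatorname{tr}(I-Q^{-1})<n-1.$$

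On the other hand,
$$\operatorname{tr}A^2=n-1-2\varepsilon\operatorname{tr}L+\varepsilon^2\operatorname{tr}L^2.$$
The diagonal entries of $L$ are nonnegative integers and its other entries are nonpositive, so $\operatorname{tr}L^2\ge\operatorname{tr}L$. Thus $(\varepsilon^2-2\varepsilon)\,\mathbb E\operatorname{tr}L<0$, which gives $\varepsilon<2$.

Altogether, $\operatorname{gap}(W)\le4\gamma/\max(1,d)$. The ratio of this bound to the bound in (a) is at most $8(1+C_W)$. This equals $16$ for $W=Z$, and $18$ for $W=Y$ when $\theta\ge1$. ∎

### F. Details on Section V-C

The first and second moments of both models are invariant under permutations of the nodes. Therefore $\mathbb E[(I-\varepsilon L)^T\Pi(I-\varepsilon L)]$ commutes with all permutation matrices. It also annihilates $\mathbf 1$, so it is a multiple of $\Pi$, and by iteration the multiple is $r_2^2$.

The two models have the same $\bar L$. Taking traces, the left side of (5) is therefore $\varepsilon^2/2$ times the difference between the two models of
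$$\mathbb E\operatorname{tr}(L^T\Pi L)=\sum_{j=1}^3\mathbb E\Big[D_j^2+D_j-\tfrac13(D_j-O_j)^2\Big],$$
where $D_j$ and $O_j$ are the in-degree and out-degree of $u_j$. The means of the degrees agree in the two models, so only their variances matter.

The indicator that a node is alone in its slot has mean $9/16$ and variance $v=63/256$. Two such indicators have covariance $c=3/8-81/256=15/256$. This gives:

| | $\operatorname{Var}D_j$ | $\operatorname{Var}(D_j-O_j)$ |
|---|---|---|
| $W=Y$ | $2v+2c$ | $6v-6c$ |
| $W=Z$ | $2v$ | $4v$ |

The difference of the traces is $6c-(2v-6c)=54/256$, which proves (5). ∎
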